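# A Single Quorum Can Support Quadratically Many Attractors in a Collective-Risk Game with Non-Concave Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

A costly protective activity that works only above a participation quorum can add a stable outcome to a collective-risk public goods game. Li et al. recently found three coexisting attractors in such a game, with a failure risk that saturates exponentially in the number of defectors. How far this multistability can go has remained unknown. Here, we keep their three strategies and payoff rules, for groups of size $N$ with a single quorum $M$, and allow any increasing risk curve. We prove three results. First, a concave curve permits at most three attractors, none containing all three strategies. Second, suitable non-concave curves and costs give at least $\lfloor (N-M)/4\rfloor^2$ stable three-strategy states when protection is sufficiently weak. No curve gives more than $\min\{N^2,11N(N-M)\}$ attractors, so the maximum has order $N^2$ exactly when $M/N$ stays bounded away from one. Third, for any fixed effectiveness in $(0,1)$, with $N$ large and $M/N$ bounded away from zero and one, suitable curves and costs give at least order $N^{3/2}/\log N$ stable three-strategy states. Tristability is therefore a consequence of concave risk, whereas the quorum mechanism itself can reach the Bézout order for general three-strategy games.

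## 1. Introduction

Groups facing the same social dilemma often settle into different patterns of behavior. Evolutionary game theory describes this dependence on history through multistability: several population states are locally stable, and the initial composition selects among them [1]. Collective-risk dilemmas are a prominent example, because a shared loss makes the value of a contribution depend on what others contribute [2,3]. The shape of the risk curve, which links contributions to the probability of loss, affects whether cooperation emerges [4].

For two strategies, the number of stable states is well understood. A concave or convex benefit with a constant cost permits at most one interior equilibrium [5]. Peña, Lehmann and Nöldeke [6] bound the number of equilibria through the sign changes of the gains from switching. In any case, a two-strategy $N$-player game has at most $N/2+1$ attractors. With three strategies there can be up to $(N-1)^2$ isolated interior equilibria, as shown by Gokhale and Traulsen [7]; see also [8,9]. These general results concern unrestricted payoff tables, which have order $N^2$ independent entries. They do not say how many stable states a specific social mechanism can produce.

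Li et al. [10] introduced one such mechanism. Defectors raise the probability of collective failure, and protective cooperators pay to reduce it for everyone, provided that they reach a quorum. For five players and an exponentially saturating risk, their numerical analysis finds three attractors: full cooperation, full defection, and a mixture of defectors and protective cooperators. None of the interior equilibria they detect is stable. To our knowledge, no larger number of attractors has been reported for this game. It is thus unclear whether the small number reflects the group size, the single quorum, or the risk curve.

We show that the risk curve is responsible. Under concave risk, three attractors is the maximum for every group size and quorum. For general increasing risk, the maximum is of order $N^2$ whenever the quorum fraction stays bounded away from one, although the dynamics depend on only $N+3$ parameters. The quadratic construction requires weak protection and suitably chosen costs. A second construction gives superlinear growth at any fixed effectiveness in $(0,1)$, for large groups with intermediate quorums. Both constructions exploit the identity of [10] that expresses the advantage of protection as a *risk-weighted* probability of being pivotal.

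## 2. Model and methods

### 2.1. Population, risk and payoffs

We use the game of [10] with a general risk curve. An infinite, well-mixed population contains ordinary cooperators ($C$), defectors ($D$) and protective cooperators ($S$), with frequencies $x$, $y$ and $z$. Groups have size $N\ge3$, and the quorum is $M\in\{2,\dots,N-1\}$. Throughout,

$$n=N-1,\qquad s=N-M.$$

Both kinds of cooperator contribute $c>0$ to a pool with synergy factor $r\in(1,N)$. A protective cooperator also pays an operating cost $k>0$.

A *risk curve* is a sequence $0=p(0)<p(1)<\dots<p(N)\le1$. A group with $d$ defectors and $m$ protective cooperators fails with probability $p(d)w(m)$, where

$$w(m)=1-\omega\,\mathbb I_{m\ge M}$$

and $\omega\in[0,1]$ is the protection effectiveness. Failure costs each member $L>0$. We write $\ell(d)=Lp(d)$ and $\Delta\ell(d)=\ell(d+1)-\ell(d)$. The curve is *concave* if $\Delta\ell$ is nonincreasing and *convex* if it is nondecreasing. The curve of [10], $p(d)=1-\rho^d$ with $0<\rho<1$, is concave.

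A focal player whose $n$ co-players include $j$ defectors and $m$ protective cooperators receives

$$
\begin{aligned}
\pi_C&=\frac{rc(n-j+1)}{N}-c-\ell(j)w(m),\\
\pi_D&=\frac{rc(n-j)}{N}-\ell(j+1)w(m),\\
\pi_S&=\frac{rc(n-j+1)}{N}-c-k-\ell(j)w(m+1).
\end{aligned}
$$

Let $\mathbb E_h$ denote expectation over the counts $(j,m)$ among $h$ independently sampled individuals, and put $\mathbb E=\mathbb E_n$. The expected payoffs are $P_C=\mathbb E[\pi_C]$, $P_D=\mathbb E[\pi_D]$ and $P_S=\mathbb E[\pi_S]$.

### 2.2. Selection gradients

We use the coordinates $(y,z)$, with $x=1-y-z$. Let $b=c(1-r/N)>0$ be the net cost of contributing. Subtracting payoffs gives

$$
A:=P_C-P_D=-b+\mathbb E[\Delta\ell(j)w(m)],\qquad H:=P_S-P_C=-k+\omega\Psi, \tag{1}
$$

where

$$
\Psi=\mathbb E[\ell(j)\mathbb I_{m=M-1}]=\binom{n}{M-1}z^{M-1}\sum_{j=1}^{s}\binom sj\ell(j)\,y^jx^{s-j}. \tag{2}
$$

The formula for $H$ is the pivotality identity of [10], with $L$ absorbed into $\Psi$. We also use $g(y)=\mathbb E[\Delta\ell(j)]$, which depends only on $y$.

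Multiplying $b$, $k$ and $\ell$ by a common positive constant only rescales time. In a construction we may therefore choose $b>0$, $k>0$ and a strictly increasing $\ell$ with $\ell(0)=0$ freely. The resulting phase portrait occurs for any prescribed $r$ and $c$, with $p=\ell/\ell(N)$ and suitable $k$ and $L$.

### 2.3. Replicator dynamics

The replicator equations [1] are

$$
\begin{pmatrix}\dot y\\ \dot z\end{pmatrix}=K\begin{pmatrix}-A\\ H\end{pmatrix},\qquad
K=\begin{pmatrix}y(1-y)&-yz\\-yz&z(1-z)\end{pmatrix}.
$$

Each payoff is a term common to the group minus a private cost, so the game is a potential game [11,12]. Explicitly, put

$$\Phi(y,z)=by-kz-\frac1N\mathbb E_N[\ell(j)w(m)].$$

Differentiating the multinomial weights gives, for any function $f$,

$$
\partial_y\mathbb E_h[f(j,m)]=h\,\mathbb E_{h-1}[f(j+1,m)-f(j,m)], \tag{3}
$$

and the analogous identity holds for $\partial_z$. Hence $\Phi_y=-A$ and $\Phi_z=H$. The derivative of $\Phi$ along a trajectory is the population variance of the expected payoffs, which is positive except at equilibria.

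### 2.4. Equilibria and local stability

An *attractor* is an equilibrium that is locally asymptotically stable within the simplex. An *interior sink* is an equilibrium with $x,y,z>0$ whose Jacobian has two negative eigenvalues. The following facts are standard.

**Lemma 1.**

(a) *Every attractor is a strict local maximum of $\Phi$ on the simplex.*

(b) *Every interior local maximum of $\Phi$ with nonsingular Hessian is an interior sink.*

(c) *For fixed $\ell$ and $\omega$ and almost every $(b,k)$, all critical points of $\Phi$ have nonsingular Hessian.*

*Proof.* Every other state near an attractor converges to it along a trajectory on which $\Phi$ strictly increases, which gives (a). In the interior, $K$ is positive definite. The Jacobian at an interior equilibrium is $K\nabla^2\Phi$, which is similar to $K^{1/2}(\nabla^2\Phi)K^{1/2}$, and this gives (b). Finally, $b$ and $k$ enter $\nabla\Phi$ only through the additive vector $(b,-k)$, so (c) is Sard's theorem. ∎

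Our constructions use the familiar fact that oscillations in two directions multiply, as they do for a sum of a function of $y$ and a function of $z$.

**Lemma 2.** *Let $0<y_1<\dots<y_{2u}$ and $0<z_1<\dots<z_{2v}$, with $y_{2u}+z_{2v}<1$. Suppose that*

$$
\begin{aligned}
(-1)^iA(y_i,z)&>0 &&\text{for all } i \text{ and all } z\in[z_1,z_{2v}],\\
(-1)^hH(y,z_h)&<0 &&\text{for all } h \text{ and all } y\in[y_1,y_{2u}].
\end{aligned} \tag{4}
$$

*Then, after an arbitrarily small change of $(b,k)$, the rectangle $[y_1,y_{2u}]\times[z_1,z_{2v}]$ contains at least $uv$ interior sinks.*

*Proof.* The inequalities survive small changes of $(b,k)$, so we may assume the conclusion of Lemma 1(c). Consider the $uv$ disjoint rectangles $[y_{2i-1},y_{2i}]\times[z_{2h-1},z_{2h}]$. By (4), the inward normal derivative of $\Phi$ is positive on every side of each of them. The maximum of $\Phi$ over each rectangle is therefore attained in its interior, and Lemma 1(b) applies. ∎

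The difficulty is to obtain both sets of inequalities in (4) from one increasing sequence $\ell$.

## 3. Multistability results

### 3.1. Tristability is optimal under concave risk

**Theorem 1.** *For a concave risk curve and any values of the other parameters, the only possible attractors are full cooperation, full defection and a single mixed state on the $D$–$S$ edge. For every $N$, $M$ and $\omega\in(0,1]$, all three occur together for $p(d)=1-\rho^d$ with suitable $\rho$, $k$ and $L$.*

Concavity makes $\Phi$ convex along every segment on which $z$ is constant, which forces the attractors to the ends of these segments. The sign-pattern method of [6] then handles the $D$–$S$ edge. The proof is in Appendix A. In particular, no choice of parameters in the original model of [10] improves on tristability.

### 3.2. A fourth attractor with four players

Without concavity, the bound already fails at moderate parameter values. Take

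$$N=4,\quad M=2,\quad r=2,\quad c=12,\quad k=\tfrac54,\quad L=30,\quad \omega=\tfrac12,$$

and $(p(0),\dots,p(4))=(0,7,8,28,29)/30$. Equations (1) and (2) give

$$
\begin{aligned}
A&=1-18y+75y^2-63y^3-\tfrac12z^2(21-18y-14z),\\
H&=-\tfrac54+3yz(7-3y-7z).
\end{aligned}
$$

Both vanish at $(x,y,z)=(\frac16,\frac13,\frac12)$. At this point,

$$\nabla^2\Phi=\begin{pmatrix}-53/4&9/4\\9/4&-1\end{pmatrix}$$

is negative definite, so all three strategies coexist at an interior sink.

On the $C$–$D$ edge, the cubic $A(y,0)$ takes the values $1,-\frac{103}{512},1,-5$ at $y=0,\frac18,\frac13,1$. It therefore has three simple roots. Since $\dot y=-y(1-y)A$ on this edge, both vertices and the middle root have negative tangential eigenvalues. Their $S$-invasion eigenvalues are $-k$ at full cooperation and at the middle root, and $-5-k$ at full defection. The game thus has at least four attractors.

### 3.3. Quadratically many stable coexistence states

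Our main result shows how far this effect extends.

**Theorem 2.**

(a) *Let $u,v\ge1$ be integers with $2u+2v\le N-M$. There are a risk curve and a number $\omega_0>0$ such that, for every $\omega\in(0,\omega_0)$, suitable $k$ and $L$ give at least $uv$ interior sinks.*

(b) *If $N-M\ge2$, the same statement holds with a convex risk curve and $\lfloor(N-M)/2\rfloor$ interior sinks.*

The construction, given in Appendix B, assigns different tasks to two parts of the risk curve. Let $\tau=x/(x+z)$ be the share of contributors who do not protect. At fixed $y$, Eq. (2) is $(1-\tau)^{M-1}$ times a polynomial in $\tau$. The lowest coefficients of this polynomial are proportional to $\ell(s),\ell(s-1),\dots$, in that order. We choose these $2v$ values to nearly reproduce the Taylor series of $(1-\tau)^{-(M-1)}$. The pivotal benefit then becomes almost constant, and it can be made to cross the operating cost $2v-1$ times.

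These crossings persist only in a narrow window of defector frequencies. However, the first $s-2v$ values of $\ell$ enter at order $\tau^{2v}$ or higher, so they can still be varied within a fixed range. We use them to make $A$ change sign $2u-1$ times inside the window. The required adjustment stays small however narrow the window is, which keeps the curve increasing.

### 3.4. The quadratic order is optimal

Let $\mathcal N(N,M)$ be the largest number of attractors over all risk curves and all values of the remaining parameters.

**Theorem 3.** *For $N\ge3$ and $2\le M\le N-1$,*

$$\left\lfloor\frac{N-M}{4}\right\rfloor^2\le\mathcal N(N,M)\le\min\{N^2,\;11N(N-M)\}.$$

*Consequently, as $N\to\infty$, we have $\mathcal N(N,M)=\Theta(N^2)$ if and only if $M/N$ stays bounded away from one.*

The lower bound is Theorem 2(a) with $u=v=\lfloor(N-M)/4\rfloor$. The upper bounds are proved in Appendix C. The first is the usual Bézout count. The second shows that quorums close to unanimity rule out quadratic growth.

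### 3.5. Superlinear growth at fixed effectiveness

In Theorem 2, the admissible effectiveness depends on the group size, and the sinks lie close to the pure-$S$ vertex. Neither feature is needed to exceed the linear growth possible with two strategies.

**Theorem 4.** *Fix $\omega\in(0,1)$ and $\mu\in(0,\frac12]$. For all sufficiently large $N$ and every $M$ with $\mu N\le M\le(1-\mu)N$, there are a risk curve and values of $k$ and $L$ giving at least*

$$10^{-5}\mu^6\,\frac{N^{3/2}}{\ln N}$$

*interior sinks at which every strategy has frequency at least $\mu^2/100$.*

The curve, constructed in Appendix D, is a staircase with order $\sqrt N$ steps added to a nearly linear background. Each step creates its own peak in the pivotal benefit. We work where the quorum fails with exponentially small probability, so that $A$ depends only weakly on $z$ even though $\omega$ is fixed. The background can then supply order $N/\ln N$ sign changes of $A$.

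Table 1 collects the results.

**Table 1.** Bounds on the largest number of attractors, over curves of the stated class and over $k$ and $L$. Here $N\to\infty$ with $M/N$ bounded away from zero and one.

| Risk curve | Effectiveness | Lower bound | Upper bound |
|---|---|---|---|
| Concave | Any $\omega\in(0,1]$ | $3$ | $3$ |
| Convex | Sufficiently small | $\Omega(N)$ | $N^2$ |
| Increasing | Any fixed $\omega\in(0,1)$ | $\Omega(N^{3/2}/\ln N)$ | $N^2$ |
| Increasing | Sufficiently small | $\Omega(N^2)$ | $N^2$ |

## 4. Discussion and conclusion

The tristability found in [10] is the most that any concave risk curve allows. The quorum mechanism itself imposes no such limit. With a suitable increasing curve, weak protection and a quorum away from unanimity, it supports as many stable states, up to a constant factor, as the Bézout bound allows for isolated interior equilibria of any three-strategy game.

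The reason is that the risk curve enters selection twice. Its increments determine the incentive to contribute, and its levels determine the value of completing the quorum. In a two-strategy threshold game with constant cost, being pivotal has a fixed value, and there is at most one stable mixed state [6]. Here that value depends on the number of defectors, so a single threshold can produce many peaks in the incentive to protect. When the incentive to contribute oscillates in the same region, the two counts multiply.

Our examples are extremal, and they do not describe typical behavior. The curves in Theorems 2 and 4 are steep and finely tuned, and the operating costs are small. The sinks are hyperbolic and hence persist on open parameter sets, but we make no claim about the size of those sets or of the basins.

Three questions remain open. The first is the leading constant, which for a fixed quorum we have placed between $1/16$ and $1$. The second is whether quadratic growth is possible at fixed effectiveness. The third is whether convex curves permit more than linear growth.

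## Appendix A. Concave risk curves

### A.1. At most three attractors

By (1), (3) and concavity,

$$\Phi_{yy}=-n\,\mathbb E_{n-1}\big[(\Delta\ell(j+1)-\Delta\ell(j))w(m)\big]\ge0.$$

A convex function has no strict local maximum inside a segment. By Lemma 1(a), every attractor therefore has $y=0$ or $x=0$. On the edge $y=0$ we have $\Phi=-kz$, so the only candidate there is full cooperation.

Along the edge $x=0$, the derivative of $\Phi$ with respect to $z$ is

$$B(z)=A+H=\sum_{m=0}^n\binom nm z^m(1-z)^{n-m}\beta_m,$$

where

$$\beta_m=-b-k+\Delta\ell(n-m)w(m)+\omega\ell(s)\mathbb I_{m=M-1}.$$

If $B$ vanishes identically, the open edge contains no attractor. Otherwise we use Descartes' rule in Bernstein form [6, Properties 1 and 2]. It states that the number of roots of $B$ in $(0,1)$, counted with multiplicity, is at most the number of sign changes of $(\beta_m)$. Moreover, the sign of $B$ near $0$ is that of the first nonzero $\beta_m$.

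The sequence $(\beta_m)$ is nondecreasing on $0\le m\le M-1$ and on $M\le m\le n$. Hence it has at most three sign changes, and if it has three, its first nonzero term is negative.

Two strict local maxima in the open edge would force $B$ to take the signs $+,-,+,-$ in this order. Then $(\beta_m)$ would have three sign changes, so $B$ would be negative near $0$ and would have at least four roots. This is impossible. The open edge thus contains at most one attractor, and full defection is the only remaining candidate.

### A.2. Attainment

First take $\ell(d)=d$ and $b=1$. Then $A=-\omega\Pr(m\ge M)<0$ for $z>0$, and

$$
\beta_m=\begin{cases}-k,& m\le M-2,\\ \omega s-k,& m=M-1,\\ -\omega-k,& m\ge M.\end{cases}
$$

For $k=0$, the function $B$ is positive at small $z>0$. For small $k>0$, it is therefore positive somewhere and negative at both endpoints. By Descartes' rule it has exactly two simple roots in $(0,1)$. At the larger root, the tangential eigenvalue $z(1-z)B'(z)$ and the $C$-invasion eigenvalue $A$ are both negative.

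This hyperbolic attractor on the invariant edge persists for $\ell(d)=(1-\rho^d)/(1-\rho)$ and $b=\rho$, when $\rho<1$ is close to $1$. The eigenvalues at full cooperation are then $\rho-1$ and $-k$. Those at full defection are $\rho^n-\rho$ and $\rho^n-\rho-k$. All four are negative, which completes the proof of Theorem 1. ∎

## Appendix B. The quadratic construction

We prove Theorem 2. Put $J=s-2v$, so that $J\ge2u$ in part (a). We choose, in this order, a scale $\varepsilon$, a spacing $\delta$, a window of defector frequencies, the values $\ell(1),\dots,\ell(J)$, and finally $\omega$.

### B.1. A family of increasing curves

Write

$$(1-\tau)^{-(M-1)}=\sum_{i\ge0}a_i\tau^i,\qquad a_i=\binom{M-2+i}{i}\ge1.$$

For $\delta>0$, define $\tilde a_0,\dots,\tilde a_{2v-1}$ by

$$
\sum_{i=0}^{2v-1}\tilde a_i\tau^i=\sum_{i=0}^{2v-1}a_i\tau^i+\prod_{q=1}^{2v-1}(\tau-2q\delta). \tag{B.1}
$$

There is $\delta_1>0$, depending only on $N$, such that $\frac12\le\tilde a_i\le a_i+1$ whenever $\delta\le\delta_1$. We consider only such $\delta$.

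For $0<\varepsilon<1$, put $\sigma=\varepsilon^{J+1/2}$. Let $\mathcal L$ be the compact set of sequences with $\ell(0)=0$ and

$$
\begin{aligned}
|\ell(j)-j|&\le\tfrac14 &&(1\le j\le J),\\
\ell(j)&=\sigma\varepsilon^{-j}\,\tilde a_{s-j}\Big/\binom sj &&(J<j\le s),\\
\ell(j)&=\sigma\varepsilon^{-j} &&(s<j\le N).
\end{aligned} \tag{B.2}
$$

For $j>J$, the ratio $\ell(j)/(\sigma\varepsilon^{-j})$ lies between two positive constants depending only on $N$. Take $\varepsilon$ small enough, in terms of $N$ alone, that

$$
\ell(J+1)>3N,\qquad \ell(j+1)\ge3\ell(j)\quad(J<j<N). \tag{B.3}
$$

Every member of $\mathcal L$ is then strictly increasing.

We use the scaled odds

$$\xi=\frac{y}{\varepsilon(1-y)},$$

which increase with $y$. Let $y_*$ be the frequency at which $\xi=1$.

### B.2. Oscillation of the incentive to contribute

**Claim.** *If $\varepsilon$ is small enough in terms of $N$ alone, the following holds for every $\delta\le\delta_1$. For any $y_1<\dots<y_J$ whose scaled odds $\xi_1,\dots,\xi_J$ lie in $[1,2]$, some $\ell\in\mathcal L$ satisfies*

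$$(-1)^{J-i}\,(g(y_i)-1)>0\qquad(1\le i\le J).$$

*Proof.* Define

$$\Pi(\xi)=\prod_{i=1}^J(\xi-\xi_i),\qquad F(\xi)=\sum_{j=J+1}^N\binom Nj(\ell(j)-j)\,\varepsilon^j\xi^{j-1}.$$

The polynomial $F$ involves only values fixed by (B.2). By (B.2) and (B.3), its coefficients are positive and $O(\sigma)$. In this proof, all implied constants depend only on $N$.

Divide with remainder to get $F=\Pi Q+R$, where $\deg R<J$. The divisor is monic and has bounded coefficients. Hence the coefficients of $R$ are $O(\sigma)$, *however close together the $\xi_i$ are*. Define $\ell(1),\dots,\ell(J)$ by

$$\sum_{j=1}^J\binom Nj(\ell(j)-j)\,\varepsilon^j\xi^{j-1}=-R(\xi).$$

For $j\le J$ this gives $|\ell(j)-j|=O(\sigma\varepsilon^{-J})=O(\varepsilon^{1/2})$. Thus $\ell\in\mathcal L$ when $\varepsilon$ is small enough.

For $h\ge0$, the quotient of $\xi^{J+h}$ by $\Pi$ is the polynomial part of the expansion of $\xi^h\prod_i(1-\xi_i/\xi)^{-1}$ at infinity. This polynomial has positive coefficients. Since $F$ is a positive combination of such monomials, $Q(\xi)>0$ for $\xi>0$.

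By construction,

$$\mathbb E_N[\ell(j)]-Ny=(1-y)^N\sum_{j=1}^N\binom Nj(\ell(j)-j)(\varepsilon\xi)^j=(1-y)^N\,\xi\,\Pi(\xi)\,Q(\xi).$$

By (3), the derivative of the left side with respect to $y$ is $N(g(y)-1)$. At $y_i$, the derivative of the right side has the sign of $\Pi'(\xi_i)$, which is $(-1)^{J-i}$. ∎

We now fix $\varepsilon$ so that both (B.3) and the Claim hold.

### B.3. Oscillation of the incentive to protect

Put

$$\kappa=\binom n{M-1}(1-y_*)^n\sigma.$$

On the line $y=y_*$, substitute $x=(1-y_*)\tau$ and $z=(1-y_*)(1-\tau)$ into (2). For every $\ell\in\mathcal L$, Eq. (B.2) gives

$$\frac\Psi\kappa=(1-\tau)^{M-1}\left[\sum_{i=0}^{2v-1}\tilde a_i\tau^i+\frac1\sigma\sum_{j=1}^J\binom sj\ell(j)\varepsilon^j\tau^{s-j}\right].$$

Every exponent in the second sum is at least $s-J=2v$. Using (B.1), we obtain

$$
\frac\Psi\kappa-1=(1-\tau)^{M-1}\left[\prod_{q=1}^{2v-1}(\tau-2q\delta)+\mathcal E(\tau)\right], \tag{B.4}
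$$

where $|\mathcal E(\tau)|\le C_0\tau^{2v}$ for $0\le\tau\le\frac12$. The constant $C_0$ depends on $N$ and $\varepsilon$, but not on $\delta$ or on $\ell\in\mathcal L$.

For $1\le h\le2v$, set

$$\tau_h=(4v+1-2h)\delta,\qquad z_h=(1-y_*)(1-\tau_h).$$

At $\tau_h$, the product in (B.4) has exactly $h-1$ negative factors, and its modulus is at least $\delta^{2v-1}$. Fix $\delta\le\delta_1$ so small that $4v\delta\le\frac12$ and $C_0(4v\delta)^{2v}<\delta^{2v-1}$. Then $0<z_1<\dots<z_{2v}<1-y_*$, and at $y=y_*$ we have

$$
(-1)^h\big(\Psi(y,z_h)-\kappa\big)<0\qquad\text{for all } h \text{ and all } \ell\in\mathcal L. \tag{B.5}
$$

Because $\mathcal L$ is compact, (B.5) holds for all $y$ in some window $[y_*,y^*]$ with $y^*>y_*$. Shrink the window so that $y^*+z_{2v}<1$ and $\xi\le2$ throughout it.

### B.4. Assembly

Choose $J$ distinct points in the window, and take the sequence $\ell\in\mathcal L$ supplied by the Claim. Keep the last $2u$ points and relabel them $y_1<\dots<y_{2u}$. With $b=1$, they satisfy $(-1)^i(g(y_i)-b)>0$. Set

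$$\omega_0=\frac{\min_i|g(y_i)-b|}{\ell(N)}.$$

Equation (1) gives $|A-(g-b)|\le\omega\ell(N)$. The first line of (4) therefore holds for $0<\omega<\omega_0$. With $k=\omega\kappa$ we have $H=\omega(\Psi-\kappa)$, so the second line follows from (B.5). Lemma 2 proves part (a).

For part (b), take $v=\lfloor s/2\rfloor$, so that $J\in\{0,1\}$, and set $\ell(j)=j$ for $j\le J$. Sections B.1 and B.3 apply unchanged. By (B.3),

$$\Delta\ell(j)\ge2\ell(j)>\Delta\ell(j-1)\qquad(1\le j\le n).$$

Thus the curve is convex, and $g$ is strictly increasing by (3). Choose $y_1<y_2$ in the window and $b\in(g(y_1),g(y_2))$. Define $\omega_0$ and $k$ as above and apply Lemma 2 with $u=1$. ∎

## Appendix C. Upper bounds

We use two forms of Bézout's theorem. Two polynomials of degree at most $n$ have at most $n^2$ isolated common zeros in $\mathbb C^2$. If their degrees in the two separate variables are at most $(d_1,e_1)$ and $(d_2,e_2)$, they have at most $d_1e_2+d_2e_1$ isolated common zeros [13].

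### C.1. The bound $N^2$

The edge $y=0$ contains no attractor other than full cooperation, since $\Phi=-kz$ there. On each of the other two open edges, $\Phi$ is a polynomial of degree at most $N$, so it has at most $N/2$ strict local maxima. Including full defection, there are at most $N+2$ boundary attractors.

Take any finite set of interior attractors. By Lemma 1(a), they have disjoint closed neighborhoods on each of which the maximum of $\Phi$ exceeds all boundary values. This property survives small changes of $(b,k)$. By Lemma 1(c), some nearby game has at least as many transversal common zeros of $A$ and $H$ in the open simplex.

Since $A$ and $H$ have degree at most $n$, there are at most $n^2$ such zeros. The number of attractors is therefore at most $n^2+N+2\le N^2$.

### C.2. The bound $11N(N-M)$

We count the transversal zeros again, using Khovanskii's method of applying Rolle's theorem along a curve [14]. If $\omega=0$, then $H=-k$ and there are none. Otherwise, write

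$$H=z^{M-1}V-k,\qquad A=g(y)-b-z^MW.$$

Here $V$ and $W$ are polynomials of degrees at most $s$ and $s-1$, and $V>0$ in the open simplex. Put $G=g-kzW/V$. Then

$$G-b=A+\frac{zW}{V}H,$$

so the points being counted are transversal common zeros of $G-b$ and $H$. They persist under small changes of $b$. By Sard's theorem, we may assume that $b$ is a regular value of $G$ on the open simplex. The polynomial

$$\Gamma=V(G-b)=(g-b)V-kzW$$

then defines a nonsingular curve there. Its total degree is at most $n+s$, and its degree in $z$ is at most $s$.

Choose a closed triangle in the open simplex whose interior contains all the points being counted. Take its sides transversal to the curve and its vertices off the curve. The sides meet the curve in at most $3(n+s)$ points. Within the triangle, the curve therefore consists of circles and at most $3(n+s)/2\le3n$ arcs.

The derivative of $H$ along the tangent vector $(-\Gamma_z,\Gamma_y)$ is $z^{M-2}\Xi$, where

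$$\Xi=\Gamma_y\big((M-1)V+zV_z\big)-z\Gamma_zV_y.$$

The degrees of $\Xi$ in $y$ and $z$ are at most $n+2s$ and $2s$. Suppose that a component contains $h\ge1$ of our points. By Rolle's theorem, it contains at least $h$ zeros of $\Xi$ if it is a circle, and at least $h-1$ if it is an arc.

Each such zero is an isolated solution of $\Gamma=\Xi=0$ in $\mathbb C^2$. Otherwise $\Xi$ would vanish on the unique local branch of $\Gamma=0$, and by analyticity on the whole component. Then $H$ would be constant on that component, contrary to transversality.

The number of these zeros is thus at most $2s(n+s)+s(n+2s)\le7ns$. Adding the arcs and the boundary attractors gives

$$\mathcal N(N,M)\le7ns+3n+N+2\le11Ns.$$

This completes the proof of Theorem 3. ∎

## Appendix D. The construction at fixed effectiveness

We prove Theorem 4. Throughout, $N$ is sufficiently large in terms of $\mu$ and $\omega$, and implied constants depend only on $\mu$. The assumptions give $M-1\ge\mu n/2$ and $\mu n\le s\le n$.

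### D.1. The grid

Set

$$y_*=\frac{\mu^2}{100},\qquad \kappa=e^{-\mu^4n/100},\qquad \Lambda=\left\lceil\frac{8\sqrt n}{\mu}\right\rceil,$$

$$u=\left\lfloor\frac{\mu^4n}{1200\ln N}\right\rfloor,\qquad v=\left\lfloor\frac{s}{4\Lambda}\right\rfloor.$$

For $1\le h\le v$, let

$$j_h=\lceil s/4\rceil+(h-1)\Lambda,\qquad t_h=\frac{M-1}{n-j_h}.$$

Then $s/4\le j_h\le s/2$, and

$$
\begin{aligned}
t_{h+1}-t_h&\ge\frac{(M-1)\Lambda}{n^2}\ge\frac4{\sqrt n},\\
t_h-\frac{M-1}n&\ge\frac{(M-1)j_h}{n^2}\ge\frac{\mu^2}8,\\
1-t_h&=\frac{s-j_h}{n-j_h}\ge\frac\mu2.
\end{aligned} \tag{D.1}
$$

Define the grid by

$$y_i=y_*+(2i-1)N^{-3}\quad(1\le i\le2u),$$

$$z_{2h-1}=(1-y_*)t_h,\qquad z_{2h}=(1-y_*)\left(t_h+\frac2{\sqrt n}\right)\quad(1\le h\le v).$$

It lies in the rectangle $\mathcal R=[y_*,y_*+N^{-2}]\times[z_1,z_{2v}]$. By (D.1), every point of $\mathcal R$ satisfies

$$
x\ge\frac\mu4,\qquad y_*\le y\le2y_*,\qquad z\ge\frac{M-1}{n}+\frac{\mu^2}{10}. \tag{D.2}
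$$

Hoeffding's inequality [15] states that $\Pr(m\le n(z-\theta))\le e^{-2n\theta^2}$ for $\theta>0$. Consequently,

$$
\Pr(m<M)\le\kappa^2\quad\text{on }\mathcal R. \tag{D.3}
$$

### D.2. The risk curve

Let

$$\Pi(y)=\prod_{q=1}^{2u-1}(y-y_*-2qN^{-3}).$$

The choice of $u$ gives

$$
(-1)^i\,\Pi(y_i)\ge N^{-6u}\ge\kappa^{1/2}. \tag{D.4}
$$

Let $\chi_q$ be the indicator that co-player $q$ defects. For $0\le d\le n$, put

$$Q(d)=\mathbb E\left[\prod_{q=1}^{2u-1}(\chi_q-y_*-2qN^{-3})\;\middle|\;j=d\right].$$

Given $j=d$, the set of defectors is a uniformly random $d$-element set, so $Q(d)$ does not depend on the population state. Each factor has modulus at most one, so $|Q(d)|\le1$. By independence, $\mathbb E[Q(j)]=\Pi(y)$. Define the background curve by

$$\ell_0(0)=0,\qquad \Delta\ell_0(d)=1+\tfrac12Q(d)\in\left[\tfrac12,\tfrac32\right].$$

Next, for $0\le d\le s$, put

$$f_d(y,z)=\Pr(j=d,\ m=M-1)=\binom n{M-1}\binom sd z^{M-1}y^dx^{s-d}.$$

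We take

$$\ell(d)=\ell_0(d)+\sum_{h=1}^v\alpha_h\mathbb I_{d\ge j_h},\qquad \alpha_h=\frac{2\kappa}{f_{j_h}(y_*,z_{2h-1})},$$

together with $b=1-\omega$ and $k=\omega\kappa$. This sequence is strictly increasing, and $\ell(0)=0$.

By (D.2), replacing $y$ by $y_*$ at a point of $\mathcal R$, with $z$ fixed, changes each $f_d$ and each $\Pr(j=d)$ by a factor $1+O(1/N)$. We use this fact in both of the following steps.

### D.3. The signs of $H$

For $s/4\le d<s$, (D.2) gives

$$\frac{f_{d+1}}{f_d}=\frac{(s-d)y}{(d+1)x}\le\frac{3y}{x}\le\frac12.$$

The step at $j_h$ contributes $\alpha_h\sum_{d\ge j_h}f_d$ to $\Psi$. This contribution therefore lies between $\alpha_hf_{j_h}$ and $2\alpha_hf_{j_h}$. In particular, throughout $\mathcal R$,

$$\Psi(y,z_{2h-1})\ge(2-O(1/N))\kappa>\kappa.$$

For $z=(1-y_*)t$, conditioning on $j$ gives

$$
f_{j_h}(y_*,z)={\Pr}_{y_*}(j=j_h)\binom{n-j_h}{M-1}t^{M-1}(1-t)^{s-j_h}. \tag{D.5}
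$$

Pinsker's inequality states that

$$t_h\ln\frac{t_h}t+(1-t_h)\ln\frac{1-t_h}{1-t}\ge2(t-t_h)^2.$$

Dividing (D.5) by its value at $t=t_h$ and using $n-j_h\ge n/2$, we obtain

$$\alpha_hf_{j_h}(y_*,z)\le2\kappa\,e^{-n(t-t_h)^2}.$$

By (D.1), the successive distances from $t_h+2/\sqrt n$ to the points $t_1,\dots,t_v$ on either side are at least $2/\sqrt n,\,6/\sqrt n,\,10/\sqrt n,\dots$. By (D.3), the background contributes at most $\frac32N\kappa^2$ to $\Psi$. Hence

$$\Psi(y,z_{2h})\le\tfrac32N\kappa^2+(8+O(1/N))\,\kappa\sum_{q\ge0}e^{-(2+4q)^2}<\kappa,$$

because the sum is less than $0.02$. Since $H=\omega(\Psi-\kappa)$, the second line of (4) holds.

### D.4. The signs of $A$

Writing $w(m)=1-\omega+\omega\mathbb I_{m<M}$ in (1) gives

$$
A=\frac{1-\omega}2\,\Pi(y)+\omega\,\mathbb E[\Delta\ell_0(j)\mathbb I_{m<M}]+\sum_{h=1}^v\alpha_h\,\mathbb E[\mathbb I_{j=j_h-1}w(m)]. \tag{D.6}
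$$

By (D.3), the second term lies between $0$ and $\frac32\kappa^2$.

For the third term, note that $M-1$ is a mode of the binomial distribution with parameters $n-j_h$ and $t_h$. Its probability is therefore at least $1/N$, and (D.5) yields

$$\alpha_h\,{\Pr}_{y_*}(j=j_h)\le2N\kappa.$$

Since $j_h\le n/2$, we also have

$$\frac{\Pr(j=j_h-1)}{\Pr(j=j_h)}=\frac{j_h(1-y)}{(n-j_h+1)y}\le\frac1{y_*}\quad\text{on }\mathcal R.$$

The third term of (D.6) is thus $O(N^2\kappa)$. Together with (D.4), this gives

$$(-1)^iA(y_i,z)\ge\frac{1-\omega}{2}\,\kappa^{1/2}-O(N^2\kappa)>0$$

for large $N$ and all $z\in[z_1,z_{2v}]$. This is the first line of (4).

Lemma 2 now provides at least

$$uv\ge(1-o(1))\,\frac{\mu^4N}{1200\ln N}\cdot\frac{\mu^2\sqrt N}{32}\ge10^{-5}\mu^6\,\frac{N^{3/2}}{\ln N}$$

interior sinks in $\mathcal R$. By (D.2), all three frequencies are at least $\mu^2/100$ at each of them. ∎
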